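# The Price of Efficiency in PAC Learning from the Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Blum, Haghtalab and Mansour (2017) studied crowds in which most labelers are perfect and the others are arbitrary. They showed that a class of VC dimension $d$ with an efficient consistency algorithm can be learned efficiently from such a crowd. Their algorithm uses only a constant factor more labels than noise-free learning when the target error is $\epsilon=O(1/\log^2 d)$. For larger $\epsilon$, its overhead grows to $\log d$.

In this paper, we determine how far this result can be improved. We give a polynomial time algorithm that asks each labeler at most $\lambda$ questions and uses
$$O\left(\frac d\epsilon+d\,\log\frac1\epsilon\cdot\frac{\log d}{\log(\lambda+1)}\right)$$
labels in total. Our main result is that this bound is optimal in all three parameters for an explicit class, parity decision lists, unless learning parity with low noise can be done much faster than by Gaussian elimination. The lower bound covers every adaptive polynomial time learner, even when 99% of the labelers are perfect. With unlimited time, $\Theta(d/\epsilon)$ labels are necessary and sufficient, so the second term is the price of computational efficiency.

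## 1 Introduction

Crowdsourcing makes labels cheap but unreliable. It also gives the learner an option that is missing from the usual models of label noise: a doubtful example can be shown to another labeler. This matters computationally, because many classes can be learned quickly from correct labels but have no known efficient learner that tolerates a small constant rate of errors. Voting removes all errors from a training set of size $m$, at a cost of about $\log m$ labels per example. How much of this cost must an efficient learner pay?

Awasthi et al. (2017) introduced a model for this question. An $\alpha$ fraction of the labelers are *perfect*, and the others follow arbitrary functions. Each labeler should answer only a few questions, and this number is called the *load*. The learner may also make a few *golden queries* to a trusted expert. Let $m_\epsilon$ be the noise-free sample size for error $\epsilon$. For constant $\alpha>1/2$ and constant confidence, their Theorem 4.3 gives an efficient learner with load 1 that uses
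$$O\big(m_\epsilon+m_{\sqrt\epsilon}\log m_{\sqrt\epsilon}\big)$$
labels. The saving over voting comes from interleaving labeling with learning.

This theorem is usually summarized as saying that efficient learning from the crowd has constant overhead. As its authors note, the overhead is constant when $1/\sqrt\epsilon\gtrsim\log m_{\sqrt\epsilon}$. For a fixed error rate and a growing dimension, the guarantee is no better than voting. No statistical obstacle explains this, since $O(d)$ noisy labels already determine the target to within constant error. It is natural to expect that a better interleaving would remove the condition.

We show that it cannot, assuming the hardness of learning parity with noise (LPN), and we find the best possible replacement for the second term.

### 1.1 Overview of Results

Our hard class consists of decision lists whose tests are parities of $n$ bits. It has VC dimension $\Theta(n)$ and a polynomial time consistency algorithm, so it meets the hypotheses of Awasthi et al.

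**Theorem 4.7 (Informal).** *Assume that low-noise LPN is hard, and fix any $\alpha<1$. A polynomial time algorithm that learns parity decision lists under the uniform distribution, with $Q$ crowd queries, load $\lambda$ and $\Gamma$ golden queries, must have*
$$\Gamma+Q\cdot\frac{\log(\lambda+1)}{\log n}=\Omega\Big(n\log\frac1\epsilon\Big).$$

The learner may choose its questions from any polynomial number of unlabeled examples, use any number of rounds, and output any circuit. For $\epsilon=1/16$, the hard targets are ordinary parities. Thus parities already need $\Omega(n\log n)$ crowd labels at constant load, although $O(n)$ correct labels suffice.

A new algorithm matches this bound for every class.

**Theorem 5.2 (Informal).** *Fix $\alpha>1/2$. A class of VC dimension $d$ with an efficient consistency algorithm can be learned in polynomial time with load $\lambda$, no golden queries, and $O\big(\frac d\epsilon+d\log\frac1\epsilon\cdot\frac{\log d}{\log(\lambda+1)}\big)$ crowd queries.*

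At constant load, this lowers the coefficient of $d\log d$ from about $\epsilon^{-1/2}$ to $\log(1/\epsilon)$. Together, the two theorems determine the overhead relative to the optimal noise-free sample size $\Theta(d/\epsilon)$.

**Theorem 6.1 (Informal).** *Under the same assumption, the optimal overhead of polynomial time learning from the crowd is*
$$\Theta\Big(1+\epsilon\log\frac1\epsilon\cdot\frac{\log d}{\log(\lambda+1)}\Big).$$
*With unlimited time, it is $\Theta(1)$.*

At constant load, therefore, constant overhead can be guaranteed exactly when $\epsilon=O(1/(\log d\,\log\log d))$. At constant error, it requires either load $d^{\Omega(1)}$ or $\Omega(d)$ golden queries, and each of these is enough.

### 1.2 Related Work

The closest work is that of Awasthi et al. (2017), whose filtering and pruning ideas we build on in Section 5. Heinecke and Reyzin (2019) study crowds with classification noise. Zeng and Shen (2022, 2023) add pairwise comparisons and noisy honest labelers. These papers give algorithms, and the constant comparison overhead of Zeng and Shen (2022) again needs $\epsilon\le1/\mathrm{polylog}(d)$. We know of no published lower bound showing that such a condition is necessary.

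Logarithmic overheads are familiar in noisy decision trees (Feige et al., 1994). Those bounds are information-theoretic, so they cannot give our result. From that literature we borrow the device of generating several noisy copies of a bit from one less noisy copy (Goyal et al., 2008). Golowich et al. (2024) reduce LPN to a variant with dependent noise in small batches, which is close in spirit to our treatment of load.

Gaps between efficient and unrestricted sample complexity, including gaps caused by noise, go back to Decatur et al. (1999). The additional difficulty here is that the learner can remove the noise from examples of its choice. This resembles the selective decommitment problem in cryptography (Dwork et al., 2003).

Our algorithm uses weight doubling in the style of Clarkson (1995). Its final vote among five runs, and the analysis of that vote, follow Høgsgaard et al. (2024) and Aden-Ali et al. (2024). Głuch and Urbanke (2021) use a related boosting approach to learn from $d\,\mathrm{polylog}(1/\epsilon)$ noise-free random counterexamples.

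## 2 Model and Notations

Let $\mathcal X$ be countable, and let $\mathcal F$ be a class of functions $\mathcal X\to\{0,1\}$ of VC dimension $d\ge2$. There is an unknown distribution $D$ on $\mathcal X$ and an unknown target $f^*\in\mathcal F$. We write $\mathrm{err}_D(h)=\Pr_{x\sim D}[h(x)\ne f^*(x)]$. The *consistency oracle* $\mathcal O_{\mathcal F}$ returns a member of $\mathcal F$ that agrees with a given labeled set, or reports that there is none.

A *crowd* is a distribution $P$ over labelers, each of which is a function $\mathcal X\to\{0,1\}$. A random labeler is *perfect*, meaning that it agrees with $f^*$ on the support of $D$, with probability at least $\alpha$. The learner draws instances from $D$ and fresh labelers from $P$. It may ask any drawn labeler about any drawn instance, in any adaptive order. A *golden query* returns $f^*(x)$ for a drawn instance $x$.

We write $Q$, $\Gamma$ and $\lambda$ for worst-case bounds on the number of crowd queries, the number of golden queries, and the number of queries to one labeler. The *overhead* is $Q/(d/\epsilon)$, since $\Theta(d/\epsilon)$ is the optimal noise-free sample size (Hanneke, 2016).

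An algorithm *learns* if it reaches error at most $\epsilon$ with probability at least $2/3$, for every target, every crowd and, unless one is specified, every distribution. In the lower bound, its output is an arbitrary circuit whose size counts toward the running time. Throughout, $\epsilon\le1/16$, and hidden constants may depend on $\alpha$.

A *parity decision list* on $\mathbb F_2^n$ is a sequence of pairs $(w_j,c_j)\in\mathbb F_2^n\times\{0,1\}$ with a default bit. On input $x$, it outputs $c_j$ for the first $j$ with $\langle w_j,x\rangle=1$, and the default if there is no such $j$. We call this class $\mathrm{PDL}_n$. The next lemma is proved in Appendix A.

**Lemma 2.1.** *$\mathrm{PDL}_n$ has VC dimension between $n$ and $2n$, and its consistency oracle can be implemented in polynomial time.*

In the problem $\mathrm{LPN}(n,\mu)$, one is given independent samples $(x,a)$ with $x$ uniform in $\mathbb F_2^n$. In the *planted* case, $a=\langle u,x\rangle\oplus\mathrm{Ber}(\mu)$ for a uniform secret $u$. In the *null* case, $a$ is an independent uniform bit. A circuit *solves* the problem if its acceptance probabilities in the two cases differ by at least $1/3$.

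Repeating Gaussian elimination until a batch of equations is free of noise takes time about $e^{\mu n}$. For $\mu\le n^{-\Omega(1)}$, we know of no algorithm that improves this exponent by more than a constant factor; see Esser et al. (2017). Either of the following ways of ruling out a larger improvement is enough for us.

**Assumption 2.2.** *At least one of the following holds.*

*(a) There are a constant $\kappa\in(0,1)$ and a rate $\mu=\omega(\frac{\log n}n)$ with $\mu\le n^{-\kappa}$ such that, for all large $n$, solving $\mathrm{LPN}(n,\mu)$ requires size at least $e^{\kappa\mu n}$.*

*(b) For every rate $\mu=\omega(\frac{\log n}n)$ with $\mu\le1/4$, solving $\mathrm{LPN}(n,\mu)$ requires size $n^{\omega(1)}$.*

For example, (a) holds if LPN at the rate $n^{-1/2}$ used by Alekhnovich (2003) requires size $2^{\Omega(\sqrt n)}$. Both alternatives ask for more than superpolynomial hardness at that one rate. Our reduction itself, Theorem 4.3, is unconditional. It uses biased coins, and rounding their biases to polynomially many bits has a negligible effect.

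## 3 A Baseline Reduction and a Road-map for Improvement

Suppose first that the load is 1 and that the learner asks about each instance at most $t$ times.

> **Baseline:** Take an LPN sample with noise rate $2^{-\Theta(t)}$. Use its label to generate $t$ independent copies of the true label, each with constant noise. Present these as the answers of $t$ labelers.

This shows that such a learner needs $t=\Omega(\log n)$. It says nothing about interleaving algorithms, which spend very different amounts on different instances. A learner with $Q$ queries can obtain $k\approx Q/\log n$ essentially exact labels, and can choose them after seeing noisy answers on many more instances. A reduction that does not know the secret has to guess these labels.

We can afford guesses that are right with probability $e^{-O(\mu k)}$. If the learner chose its $k$ instances blindly, guessing that none of them is noisy would achieve this. However, its choice depends on the noisy labels, and it might always include a few corrupted ones. Guessing the positions of about $\mu k$ errors succeeds with probability only $e^{-\Theta(\mu k\log(1/\mu))}$. The extra logarithm cancels exactly the factor we want to prove.

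In Section 4, we avoid this loss by adding a constant factor more noise of our own. A label that is wrong from the learner's point of view is then still likely to come from an uncorrupted LPN sample. If the learner selects too many wrong labels, that event itself distinguishes planted samples from null ones. We obtain the factor $\log(1/\epsilon)$ by nesting many parity problems inside a class whose dimension stays $O(n)$.

## 4 A Lower Bound for Interleaving Algorithms

In this section, $D$ is uniform on $\mathbb F_2^n$ and $\alpha<1$. We first describe the three ingredients of the reduction.

**Openings.** An *opening algorithm with noise $\tau$* receives independent examples $(x,y)$, where $x\sim D$ and $y=f^*(x)\oplus\mathrm{Ber}(\tau)$. It may *open* any example it has received, which reveals $f^*(x)$. Only openings are counted, and no example is opened twice.

The following lemma, proved in Appendix B, removes the crowd from the problem. Its imperfect labelers err at rate about $1/\lambda$, so $\lambda$ questions do not reliably expose them.

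**Lemma 4.1.** *Let $p=(1-\alpha)/(10\lambda)$ and $0<\tau<1/2$. For each target $f$ there is a crowd $P_f$, with at least an $\alpha$ fraction of perfect labelers, such that the following holds. Every learner with time $T$, load $\lambda$ and budgets $Q,\Gamma$ can be converted into an opening algorithm with noise $\tau$ that makes at most*
$$\Gamma+Q\,\frac{\log(1/p)}{\log(1/\tau)}$$
*openings and runs in time $\mathrm{poly}(n,T,\lambda,\log\frac1\tau)$. For every $f$, its output is within total variation distance $T^22^{-n}$ of the learner's output on $P_f$.*

**Nested Parities.** Let $L=1+\lfloor\log_4\frac1{16\epsilon}\rfloor=\Theta(\log\frac1\epsilon)$. Choose $u_1,v_1,\dots,u_L,v_L$ independently and uniformly from $\mathbb F_2^n$. The target $f^*$ is the list
$$(u_1,1),(v_1,0),\dots,(u_L,1),(v_L,0)$$
with default $0$. When $L=1$, this is the parity $\langle u_1,\cdot\rangle$.

Let $V_i$ be the subspace orthogonal to $u_1,v_1,\dots,u_i,v_i$, with $V_0=\mathbb F_2^n$. For $1\le i\le L$,
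$$D(V_{i-1})\ge4^{-(i-1)}\ge16\epsilon.\tag{1}$$
We will show that a learner must open $\Omega(n)$ examples in each of the disjoint sets $V_{i-1}\setminus V_i$. Each level has two tests so that neither value of the label certifies that a point lies in $V_i$.

**Noise Smoothing.** The reduction uses a version of LPN with two secrets. A sample is $(x,z)$ with $z\in\{0,1\}^2$. In the planted case, $z$ is obtained from $z^*=(\langle u,x\rangle,\langle v,x\rangle)$ by flipping each bit independently with probability $\mu$, where $u,v$ are uniform. In the null case, $z$ is uniform and independent of $x$.

We place $(u,v)$ at some level $i$ and choose the other levels ourselves. Let $F_x(z)$ be the output of the list on $x$ when the two tests of level $i$ are given the values $z$. We can compute $F_x$ without the secrets, and $f^*(x)=F_x(z^*)$. If $x\notin V_{i-1}$, then $F_x$ is constant. If $x\in V_{i-1}$, then
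$$F_x(1,0)=F_x(1,1)=1,\qquad F_x(0,1)=0.\tag{2}$$
The error rate of $F_x(z)$ depends on $z^*$. We equalize it by inverting the noise operator.

**Lemma 4.2.** *Let $\mu\le1/12$ and $\tau=5\mu$. From $F_x$ one can compute a function $\psi_x:\{0,1\}^2\to[0,1]$ such that $y\sim\mathrm{Ber}(\psi_x(z))$ has two properties.*

1. *For every $z$, $\Pr[y\ne F_x(z)\mid x,z]\le2\tau$.*
2. *In the planted case, $\Pr[y\ne F_x(z^*)\mid x,z^*]=\tau$.*

*Proof.* Let $N$ be the transition matrix from $z^*$ to $z$. Put $\phi=\tau+(1-2\tau)F_x$ and $\psi_x=N^{-1}\phi$. We have
$$N^{-1}=\frac1{(1-2\mu)^2}\begin{pmatrix}1-\mu&-\mu\\-\mu&1-\mu\end{pmatrix}^{\otimes2}.$$
Each row sums to 1, and the absolute values of its off-diagonal entries sum to at most $2\mu/(1-2\mu)^2\le3\mu$. Hence $|\psi_x(z)-\phi(z)|\le3\mu\le\tau$. Since $\phi$ takes values in $\{\tau,1-\tau\}$, this gives $\psi_x\in[0,1]$ and the first property. The second is the identity $N\psi_x=\phi$. ∎

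Algorithm 1 combines these ingredients. We enforce the time bound of the opening algorithm $A$ on all inputs, so $A$ halts with some hypothesis in the null case as well.

> **Algorithm 1: Distinguish$(A,k,\mu)$**
>
> 1. Let $r=\lceil260\mu k\rceil$. Choose $i\in\{1,\dots,L\}$ and the vectors $u_j,v_j$ for $j\ne i$ uniformly.
> 2. Run $A$. When it requests an example, take a new sample $(x,z)$ and give it $(x,y)$ with $y\sim\mathrm{Ber}(\psi_x(z))$. If it opens this example, answer $F_x(z)$.
> 3. Call an opening *relevant* if $x\in V_{i-1}$. A relevant opening is a *surprise* if $F_x(z)\ne y$, and a *hit* if $z=(0,0)$. Stop at the first of the following events, giving priority to (a).
>    - (a) The $r$-th surprise occurs. Accept.
>    - (b) The $k$-th relevant opening occurs. Accept if and only if there were more than $3k/4$ hits.
>    - (c) $A$ outputs $h$. Take $k/D(V_{i-1})$ new samples. Accept if and only if at most $k/6$ of them have both $x\in V_{i-1}$ and $h(x)\ne F_x(z)$.

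**Theorem 4.3 (Reduction).** *Let $n\ge8$ and $0<\mu\le10^{-5}$, and let $k\le n$ be an integer with $\mu k\ge\ln(2L)$. Suppose that an algorithm learns $\mathrm{PDL}_n$ to error $\epsilon$ under the uniform distribution, in time $T\le2^{n/3}$ and with load $\lambda$, and that*
$$\Gamma+Q\,\frac{\log(10\lambda/(1-\alpha))}{\log(1/(5\mu))}<\frac{kL}4.\tag{3}$$
*Then $\mathrm{LPN}(n,\mu)$ is solved by a circuit of size $\mathrm{poly}(n,T,1/\epsilon)\cdot e^{150\mu k}$.*

We may assume $\lambda\le T$. Let $A$ be the opening algorithm given by Lemma 4.1 for $\tau=5\mu$. It makes fewer than $kL/4$ openings, and it succeeds with probability at least $2/3-2^{-n/3}\ge1/2$. In the analysis, the samples used for $A$ are drawn in advance, separately from those used in (c).

We start with the null case.

**Lemma 4.4.** *In the null case, Algorithm 1 accepts with probability at most $3e^{-260\mu k}$.*

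*Proof.* Condition on the choices in Step 1, the coins of $A$, and all pairs $(x,y)$ prepared for $A$. The values $z$ of different examples remain independent, and each has probability proportional to $\Pr[y\mid x,z]$. The next example to be opened is determined by the values $z$ of those opened earlier. Its own value therefore still has this distribution.

Let $x\in V_{i-1}$. By (2), whichever value $y$ has, some $z'\ne(0,0)$ satisfies $F_x(z')=y$. By Lemma 4.2, $\Pr[y\mid x,z']\ge1-2\tau$. Each of the at most three values $z$ with $F_x(z)\ne y$ has $\Pr[y\mid x,z]\le2\tau$. Given the past, a relevant opening thus satisfies
$$\Pr[\text{surprise}]\le\frac{6\tau}{1-2\tau}\le35\mu,\qquad\Pr[\text{hit}]\le\frac1{2-2\tau}\le0.6.$$

There are at most $k$ relevant openings, so the two counts are dominated by binomial variables with $k$ trials. Acceptance in (a) has probability at most
$$\binom kr(35\mu)^r\le(35e/260)^r\le e^{-r}.$$
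By Hoeffding's inequality, acceptance in (b) has probability at most $e^{-2(0.15)^2k}$.

In (c), equation (2) shows that $F_x(z)$ takes each value with probability at least $1/4$ for $x\in V_{i-1}$. The count is therefore binomial with mean at least $k/4$. By the Chernoff bound, it is at most $k/6$ with probability at most $e^{-k/72}$. Since $\mu\le10^{-5}$, each of the three bounds is at most $e^{-260\mu k}$. ∎

In the planted case, set $(u_i,v_i)=(u,v)$. Define the *true run* to be the run of $A$ with the same coins and the same pairs $(x,y)$, but with every opening answered by $f^*(x)$. By Lemma 4.2, this is a genuine run with noise $\tau$ on a random nested target. In particular, the joint distribution of the target and the true run does not depend on $i$.

For $1\le j\le L$, let $E_j$ be the event that the true run does one of the following.

- It opens at least $k$ examples in $V_{j-1}$, and more than $3k/4$ of the first $k$ of these lie in $V_j$.
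- It opens fewer than $k$ examples in $V_{j-1}$, and outputs a hypothesis of error at most $\epsilon$.

**Lemma 4.5.** $\sum_{j=1}^L\Pr[E_j]\ge1/2$.

*Proof.* Suppose that the true run succeeds and no $E_j$ occurs. Then for each $j$, it opens at least $k$ examples in $V_{j-1}$, and at least $k/4$ of them lie in $V_{j-1}\setminus V_j$. These sets are disjoint, so the run makes at least $kL/4$ openings, a contradiction. Hence success implies some $E_j$. ∎

The next lemma is the main step. It bounds the cost of answering adaptively chosen openings without knowing the secrets.

**Lemma 4.6.** *In the planted case, Algorithm 1 accepts with probability at least $\frac1{4L}e^{-150\mu k}$.*

*Proof.* Condition on $i$, all the vectors $u_j,v_j$, the coins of $A$, and all pairs $(x,y)$ prepared for $A$. This fixes the true run. By Lemma 4.5, $E_i$ holds with probability at least $1/(2L)$. Assume that it does.

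Follow the true run until it has made $r$ relevant openings with $y\ne f^*(x)$, or has made $k$ relevant openings, or has halted. Let $J$ be the set of relevant examples opened up to that time. The set $J$ is fixed by our conditioning. It has at most $k$ members, and at most $r$ of them have $y\ne f^*(x)$.

Under the conditioning, the values $z$ of different examples are independent. By Bayes' rule and Lemma 4.2,
$$\Pr[z\ne z^*\mid x,z^*,y]\le\frac{2\mu}{\Pr[y\mid x,z^*]}\le\begin{cases}2/5&\text{if }y\ne f^*(x),\\3\mu&\text{if }y=f^*(x).\end{cases}$$
Since $\mu k\ge\ln2$, we have $r\le262\mu k$. Therefore $z=z^*$ on all of $J$ with probability at least
$$(3/5)^r(1-3\mu)^k\ge e^{-0.52\cdot262\mu k-4\mu k}\ge e^{-150\mu k}.$$

Suppose that this happens. Openings that are not relevant are always answered correctly. By induction on the openings, Algorithm 1 follows the true run and stops at the time defined above. Its hits are exactly the members of $J$ that lie in $V_i$.

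If it stops in (a), it accepts. If it stops in (b), the first alternative of $E_i$ holds, and it accepts. If it stops in (c), the second alternative holds. By (1), $h$ then has conditional error at most $1/16$ on $V_{i-1}$. The expected count in (c) is at most $k(1/16+2\mu)\le k/12$, so Markov's inequality gives acceptance with probability at least $1/2$. Multiplying the three probabilities proves the lemma. ∎

**Proof of Theorem 4.3.** Repeat Algorithm 1 on new samples $\lceil8Le^{150\mu k}\rceil$ times, and accept if any repetition accepts. In each repetition, choose new uniform $w,w'$ and add $(\langle w,x\rangle,\langle w',x\rangle)$ to every $z$. This makes the secrets of different repetitions independent, and it preserves the null distribution.

By Lemma 4.6, planted samples are accepted with probability at least $1-e^{-2}>0.86$. By Lemma 4.4, null samples are accepted with probability at most
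$$27Le^{-110\mu k}\le27L(2L)^{-110}<0.01.$$

It remains to pass from two secrets to one. Given samples $(x,a)$, toss one fair coin. On heads, use $a$ as the first bit of $z$ and a uniform bit as the second. On tails, generate the first bit as a noisy parity with a secret of our own, and use $a$ as the second.

The planted case on heads has the same distribution as the null case on tails, so these two terms cancel in the difference of acceptance probabilities. What remains is half the difference for two secrets, which is at least $0.85/2>1/3$. Fixing the best choice of coins gives the circuit. ∎

### 4.1 The Label Complexity of Polynomial Time Learners

**Theorem 4.7.** *Suppose that Assumption 2.2 holds. Fix $\alpha<1$, and let $n^{-O(1)}\le\epsilon\le1/16$. Every polynomial time algorithm that learns $\mathrm{PDL}_n$ under the uniform distribution satisfies*
$$\Gamma+Q\,\frac{\log(\lambda+1)}{\log n}=\Omega\Big(n\log\frac1\epsilon\Big).$$
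*For $\epsilon=1/16$, the same holds for the class of parities.*

*Proof.* Write the left side as $\rho_nnL$, and suppose that $\rho_n\to0$ along an infinite set of $n$. Whenever $\mu\le n^{-\Omega(1)}$, the left side of (3) is $O(\rho_nnL)$. Also, $L=O(\log n)$.

Under alternative (a), use its rate $\mu$ and take $k=\lfloor\kappa n/200\rfloor$. Theorem 4.3 applies for all large $n$ in the set. It gives circuits of size $\mathrm{poly}(n)\,e^{0.75\kappa\mu n}$. This is less than $e^{\kappa\mu n}$ because $\mu n=\omega(\log n)$, a contradiction.

Under alternative (b), take $k=\lceil n\max\{\sqrt{\rho_n},n^{-1/2}\}\rceil$ and $\mu=(\ln n)/k$ for large $n$ in the set. For other large $n$, put $\mu=n^{-1/2}$. Then $\mu=\omega(\frac{\log n}n)$, and $\mu\le n^{-1/3}$ for large $n$. Along the set we have $\rho_nn=o(k)$, so Theorem 4.3 gives circuits of polynomial size, again a contradiction.

The reduction uses the learner's guarantee only for nested targets. When $\epsilon=1/16$, these are parities. ∎

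## 5 A Matching Algorithm

We now let $\mathcal F$ and $D$ be arbitrary, and write $\alpha=\frac12+\gamma$ for a constant $\gamma>0$. The lower bound leaves room for $O(d\log\frac1\epsilon)$ exact labels, at a cost of $O(1+\frac{\log d}{\log(\lambda+1)})$ each, and for $O(d/\epsilon)$ further queries. We use three techniques to stay within these budgets.

**Pruning a Pool.** To obtain exact labels, we recruit a pool of labelers and decide each instance by a small vote within it. When a random probe splits evenly, we poll the whole pool and expel the minority. A small vote is much less likely to fail than a probe is to split. Since only so many labelers can be expelled, the total risk of failure is small. Appendix C gives the procedure and proves the following guarantee.

**Lemma 5.1.** *Let $s\ge2$, $\lambda\ge1$ and $0<\beta\le1/2$. The procedure Pool-and-Label labels any $s$ instances from the support of $D$ without error, with probability at least $1-\beta$. It has load at most $\lambda$ and makes $O\big(s(\frac{\log s}{\log(\lambda+1)}+\log\frac1\beta)\big)$ queries.*

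**Filtering Claims.** We boost on one fixed sample without learning all of its labels. Each sample point gives two *claims*, one for each label, and we keep a weight for both. Claims are eliminated by the random walk test of Awasthi et al. The new point is the schedule: we test only when the total weight is so large that most of it must be on false claims. A false claim survives $O(1)$ tests in expectation over the entire run, so all rounds together cost $O(1)$ queries per point.

**Majority of Five.** A vote among five independent runs turns a simple uniform convergence bound into the optimal sample size $O(d/\epsilon)$.

Let $m=\lceil Cd/\epsilon\rceil$ for a large constant $C$. Let $R=O(\log\frac1\epsilon)$ be the least odd integer with $m\,(0.9)^R\le d$, and put $\beta=1/(120R)$. By Fact E.1, we can choose $s=O(d+\log R)$ so that, with probability $1-\beta$, every hypothesis consistent with $s$ correctly labeled random examples has error at most $1/32$.

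> **Algorithm 2: Boosting by Filtering Claims**
>
> Return the majority vote of five independent executions of Run.
>
> **Run:**
> 1. Draw $x_1,\dots,x_m\sim D$. Give each claim $(i,y)\in[m]\times\{0,1\}$ weight 1 and credit 1.
> 2. For $t=1,\dots,R$, let $B_t=m(17/16)^{t-1}$ and do the following.
>    - While the remaining claims have total weight above $2B_t$, choose one with probability proportional to its weight and Test it.
>    - Let $D_t$ be the distribution of $x_i$ for a claim $(i,y)$ chosen in this way. If no claim remains, let $D_t=D$.
>    - Draw $s$ instances from $D_t$ and label them by Pool-and-Label with parameter $\beta$. Let $h_t$ be the output of $\mathcal O_{\mathcal F}$ on this set.
>    - Double the weight of every remaining claim $(i,y)$ with $h_t(x_i)\ne y$.
> 3. Return $H=\mathrm{Maj}(h_1,\dots,h_R)$.
>
> Abort the run, returning a constant function, if the oracle finds no hypothesis or the number of tests reaches $60m/\gamma$.
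>
> **Test$(i,y)$:** Ask a fresh labeler about $x_i$. Add 1 to the claim's credit if the answer is $y$, and subtract 1 otherwise. Delete the claim when its credit reaches 0.

**Theorem 5.2.** *Algorithm 2 learns $\mathcal F$ to error $\epsilon$ with load at most $\lambda$, no golden queries, and*
$$Q=O\Big(\frac d\epsilon+d\log\frac1\epsilon\cdot\frac{\log d}{\log(\lambda+1)}\Big).$$
*It makes $O(\log\frac1\epsilon)$ calls to $\mathcal O_{\mathcal F}$, and uses $\mathrm{poly}(d,1/\epsilon)$ further steps and hypothesis evaluations.*

Call the claim $(i,y)$ *true* if $y=f^*(x_i)$, and *false* otherwise. Call a run *good* if it does not abort and $\mathrm{err}_{D_t}(h_t)\le1/32$ for all $t$.

**Lemma 5.3.** *A run is good with probability at least $29/30$. At the end of a good run, the remaining true claims have total weight at most $m(17/16)^R$.*

*Proof.* In each round, the probability that the labels are wrong or the sample is unrepresentative is at most $2\beta$. The total over all rounds is at most $1/60$.

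Until such a failure occurs, the true claims have total weight at most $B_t$ at the start of round $t$. This holds for $t=1$, and deletions only reduce the weight. Doubling adds the weight of the true claims on which $h_t$ errs, which is at most $2B_t/32$. The new total is therefore at most $B_{t+1}$. This proves the second statement.

Before the first failure, a test is made only when more than half of the weight is on false claims. A test of a false claim lowers its credit by at least $2\gamma$ in expectation. Each test thus lowers the total credit of the false claims by at least $\gamma$ in conditional expectation.

This total starts at $m$ and is never negative. Hence the expected number of tests before the first failure is at most $m/\gamma$. By Markov's inequality, it reaches $60m/\gamma$ with probability at most $1/60$. ∎

Next we show that few instances are misclassified often. Let
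$$\pi(x)=\Pr[\text{the run is good and }H(x)\ne f^*(x)].$$

**Lemma 5.4.** *There is a constant $C_1$, depending only on $\gamma$, such that $D(\{x:\pi(x)\ge\theta\})\le C_1d/(m\theta^2)$ for all $\theta\in(0,1]$.*

*Proof.* For each $i$, draw in advance the infinite sequence of labelers that would test its true claim. Let $\zeta_i=1$ if every prefix contains at least as many perfect labelers as imperfect ones, and let $\zeta_i=0$ otherwise. If $\zeta_i=1$, the true claim is never deleted. The $\zeta_i$ are i.i.d. and independent of the sample. By Fact E.3, their mean $\sigma$ is at least $2\gamma$.

Let $\ell(x)$ be the fraction of $h_1,\dots,h_R$ that err on $x$. This function lies in the convex hull of $\mathcal E=\{h\oplus f^*:h\in\mathcal F\}$, a class of VC dimension $d$. Let $\varphi(a)=\min\{1,\max\{0,4a-1\}\}$. If $H$ errs on $x$, then $\varphi(\ell(x))=1$.

If $\zeta_i\varphi(\ell(x_i))>0$, the true claim of $i$ ends with weight at least $2^{R/4}$. By Lemma 5.3, a good run therefore has
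$$\sum_i\zeta_i\varphi(\ell(x_i))\le m(17/16)^R2^{-R/4}\le m\,(0.9)^R\le d.\tag{4}$$

Let $Z=\{x:\pi(x)\ge\theta\}$, which is a fixed set. Define
$$\Delta=\sup_{g\in\mathrm{conv}(\mathcal E)}\Big(m\sigma\,\mathbb E_{x\sim D}[\mathbf 1_Z(x)\varphi(g(x))]-\sum_i\zeta_i\mathbf 1_Z(x_i)\varphi(g(x_i))\Big).$$
Taking $g=0$ shows that $\Delta\ge0$. Let $I=\{i:\zeta_i=1,\ x_i\in Z\}$, and let $\xi_i$ be independent uniform signs. The function $\varphi$ is 4-Lipschitz, and a linear function has the same supremum on a set as on its convex hull. Fact E.2 and Jensen's inequality give
$$\mathbb E\Delta\le8\,\mathbb E\sup_{g\in\mathcal E}\sum_{i\in I}\xi_ig(x_i)\le8C_0\,\mathbb E\sqrt{d|I|}\le8C_0\sqrt{dm\,D(Z)}.$$

By (4), a good run satisfies $m\sigma\,D(Z\cap\{H\ne f^*\})\le d+\Delta$. Multiplying by the indicator that the run is good and taking expectations, we obtain
$$m\sigma\theta\,D(Z)\le d+8C_0\sqrt{dm\,D(Z)}.$$
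One of the two terms on the right is at least half of the left side. So $D(Z)\le2d/(m\sigma\theta)$ or $D(Z)\le256C_0^2d/(m\sigma^2\theta^2)$. Either bound proves the lemma. ∎

**Proof of Theorem 5.2.** The final vote errs on $x$ only if three of the five runs do. By independence and Lemma 5.4,
$$\mathbb E\big[\mathbf 1_{\text{all runs good}}\cdot\mathrm{err}_D(\text{output})\big]\le10\,\mathbb E_x[\pi(x)^3]=30\int_0^1\theta^2D(\{\pi\ge\theta\})\,d\theta\le\frac{30C_1d}m.$$
For $C\ge180C_1$, this is at most $\epsilon/6$. By Lemma 5.3, some run fails to be good with probability at most $1/6$. Markov's inequality then bounds the total failure probability by $1/3$.

The tests use $O(m)$ queries, each to a different labeler. By Lemma 5.1, the calls to Pool-and-Label use
$$O\Big(Rs\Big(\frac{\log s}{\log(\lambda+1)}+\log R\Big)\Big)=O\Big(dR\,\frac{\log d}{\log(\lambda+1)}+dR\log^2R\Big)$$
queries. Since $R\log^2R=O(1/\epsilon)$, the bound on $Q$ follows. Each call recruits its own pool, so the load is at most $\lambda$. There are at most $5R$ oracle calls, and the remaining work is polynomial in $m$. ∎

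## 6 The Price of Efficiency

We can now state the exact label complexity of our hard class.

**Theorem 6.1.** *Fix $1/2<\alpha<1$, and let $n^{-O(1)}\le\epsilon\le1/16$ and $\lambda\ge1$. Consider learning $\mathrm{PDL}_n$ under all distributions, with load $\lambda$ and $o(n\log\frac1\epsilon)$ golden queries.*

1. *With unlimited time, $\Theta(n/\epsilon)$ crowd queries are necessary and sufficient.*
2. *In polynomial time, under Assumption 2.2,*
$$\Theta\Big(\frac n\epsilon+n\log\frac1\epsilon\cdot\frac{\log n}{\log(\lambda+1)}\Big)$$
*crowd queries are necessary and sufficient.*

*The restriction on golden queries is also tight: with $O(n\log\frac1\epsilon)$ of them, $O(n/\epsilon)$ crowd queries suffice in polynomial time at load 1.*

*Proof.* Appendix D shows that every learner has $Q+\Gamma=\Omega(n/\epsilon)$. Since $\Gamma=o(n/\epsilon)$, this gives $Q=\Omega(n/\epsilon)$. Together with Lemma 2.1 and Theorems 4.7 and 5.2, it proves the second item.

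The analysis of Algorithm 2 uses only one property of $h_t$: it is a member of $\mathcal F$ with error at most $1/32$ on $D_t$, with probability at least $1-2\beta$. For the first item, we find such a hypothesis differently. Draw $O(n+\log R)$ instances from $D_t$, ask one fresh labeler about each, and minimize the number of disagreements over $\mathcal F$.

The noisy risk of any $h$ exceeds that of $f^*$ by at least $2\gamma\,\mathrm{err}_{D_t}(h)$. Thus Fact E.1 with accuracy $\gamma/32$ gives the required property. The total number of queries is $O(m+R(n+\log R))=O(n/\epsilon)$.

For the last statement, replace Pool-and-Label by golden queries. This takes at most $5Rs=O(n\log\frac1\epsilon)$ of them. ∎

Some complexity assumption is unavoidable in the second item. A test that depends linearly on earlier tests is never triggered, so every parity decision list is equivalent to one of length at most $n$. The minimization in the first item would therefore take polynomial time if $\mathrm P=\mathrm{NP}$.

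## A Proof of Lemma 2.1

Suppose that nonempty sets $S_0$ and $S_1$ span the same subspace $W$. Then no list labels $S_0$ by 0 and $S_1$ by 1. Indeed, the first test that does not vanish on $W$ captures a point of each set. If there is no such test, both sets receive the default label.

For consistency, we use the greedy method of Rivest (1987). If all remaining points have the same label, make it the default. If the two label classes span the same subspace, report that no list exists.

Otherwise, for some $c$, a point of label $c$ lies outside the span of the points of label $1-c$. Linear algebra finds a parity that is 1 on this point and 0 on that span. Append it with output $c$, remove the points it captures, and repeat. Each step removes at least one point.

The class contains all parities, so its VC dimension is at least $n$. For the upper bound, we use the base packing theorem of Edmonds (1965): a finite set $S$ of vectors contains two disjoint bases of its span if
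$$|S\setminus A|\ge2(\operatorname{rank}S-\operatorname{rank}A)\quad\text{for all }A\subseteq S.$$

Any $2n+1$ points include $2n$ nonzero vectors. Among these, take a minimal nonempty set $S$ with $|S|\ge2\operatorname{rank}S$. Every proper subset $A$ has $|A|\le2\operatorname{rank}A$, so the condition holds. The two bases are nonempty and span the same subspace, so they cannot be given opposite labels. Thus the points are not shattered. ∎

## B Proof of Lemma 4.1

Let $b=1/(2\lambda)$ and $\eta=p+b(1-2p)$. A labeler from $P_f$ equals $f$ with probability $\alpha$. Otherwise, it is the function obtained by flipping $f$ independently at each point with probability $\eta$.

We may assume that the learner never repeats a question to the same labeler. However the questions are chosen, the errors in a labeler's successive answers can be drawn in advance from
$$\alpha\,\mathrm{Ber}(0)^{\lambda}+(1-\alpha)\,\mathrm{Ber}(\eta)^{\lambda}.\tag{5}$$
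The simulation stops if two drawn instances coincide, which has probability at most $T^22^{-n}$. Apart from this event, the next two steps are exact.

**From labelers to independent copies.** Let $a=p/(1-2p)$, and note that $a\le(1-\alpha)b/4$. For $w\in\{0,1\}^\lambda$ of Hamming weight $j$, define
$$\nu(w)=\alpha(-a)^j(1+a)^{\lambda-j}+(1-\alpha)b^j(1-b)^{\lambda-j}.$$
These numbers sum to 1, and they are nonnegative for even $j$. For odd $j$, the first term has absolute value at most $\frac{1-\alpha}4b^je^{1/8}$, while the second is at least $\frac{1-\alpha}2b^j$. So $\nu$ is a probability distribution.

Flipping a bit with probability $p$ maps the signed measure $(1-c,c)$ to $(1-c',c')$, where $c'=p+c(1-2p)$. This sends $-a$ to $0$ and $b$ to $\eta$. Hence adding independent $\mathrm{Ber}(p)$ noise to a draw from $\nu$ gives exactly (5).

We therefore draw a vector $w\sim\nu$ for each labeler. If its $j$-th question concerns $x$, we answer with $w_j$ XOR a new independent copy of $f(x)\oplus\mathrm{Ber}(p)$.

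**From independent copies to openings.** Let $t=\lfloor\log(1/\tau)/\log(1/p)\rfloor$, so that $\tau\le p^t$. Suppose that $t\ge1$. Let $\chi=\mathrm{Ber}(p)^t$, write $\bar w$ for the complement of $w\in\{0,1\}^t$, and define
$$\nu'(w)=\frac{(1-\tau)\chi(w)-\tau\chi(\bar w)}{1-2\tau}.$$
These numbers sum to 1. They are nonnegative because
$$\frac{\chi(w)}{\chi(\bar w)}\ge\Big(\frac p{1-p}\Big)^t\ge\frac{p^t}{1-p^t}\ge\frac\tau{1-\tau}.$$

Moreover, $(1-\tau)\nu'(w)+\tau\nu'(\bar w)=\chi(w)$. So, given an example $(x,y)$ and an independent $w\sim\nu'$, the bits $y\oplus w_1,\dots,y\oplus w_t$ are independent copies of $f(x)\oplus\mathrm{Ber}(p)$. We use them as the first $t$ copies for $x$.

For any $t\ge0$, if a $(t+1)$-st copy is needed, we open the example and generate all further copies from $f(x)$. We also open an example when it receives a golden query. The number of openings is at most $\Gamma+Q/(t+1)$, which gives the stated bound. Both $\nu$ and $\nu'$ depend only on Hamming weight, so they can be sampled in polynomial time. ∎

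## C Proof of Lemma 5.1

Replace $\lambda$ by $\min\{\lambda,s\}$. This changes the claimed bound by at most a constant factor. If $\lambda<16$, label each instance by a majority of $O(\log(s/\beta))$ fresh labelers.

Otherwise, let $j=\lceil\log(3s/\beta)/\log(\lambda/4)\rceil$. Let $K$ be the least positive odd integer with
$$4^{j+1}(1-\gamma^2/4)^{K/2-j-1}\le\beta/3.$$
Both $j$ and $K$ are $O(\frac{\log s}{\log(\lambda+1)}+\log\frac1\beta)$. Put
$$M=\Big\lceil\frac{4(2j+K)s}{\gamma\lfloor\lambda/2\rfloor}+\frac2{\gamma^2}\ln\frac3\beta\Big\rceil.$$

> **Pool-and-Label**
>
> Draw $M$ labelers, all initially active. For each instance $x$ in turn:
> 1. Sample $2j$ active labelers with replacement and ask them about $x$.
> 2. If the first $j$ answer 0 and the last $j$ answer 1, *poll* all active labelers. Use their majority as the label and deactivate the minority.
> 3. Otherwise, use the majority of $K$ more active labelers, sampled with replacement.
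> 4. Deactivate every labeler that has now been sampled in Steps 1 or 3 for $\lfloor\lambda/2\rfloor$ instances.
>
> If the number of polls would exceed $\lambda/4$, stop and return arbitrary labels.

The load is at most $\lambda/2+\lambda/4$. The number of queries is at most $(2j+K)s+M\lambda/4$, which is within the claimed bound because $\lambda\le s$. We analyze the procedure without the limit on polls, and then show that the limit is rarely exceeded.

By Hoeffding's inequality, with probability at least $1-\beta/3$, the pool has at most $(1-\gamma)M/2$ imperfect members. Fix such a pool. Step 4 removes at most $(2j+K)s/\lfloor\lambda/2\rfloor\le\gamma M/4$ labelers in total.

By induction, every poll is correct, and at least $(\frac12+\frac\gamma4)M$ perfect labelers stay active. The imperfect fraction of the active pool is therefore always at most
$$\frac{(1-\gamma)/2}{1-\gamma/4}\le\frac12-\frac\gamma4.$$

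Let $q_i$ be the fraction of active labelers that are wrong on the $i$-th instance when it is reached. Given the past, this instance is polled with probability $(q_i(1-q_i))^j$. A poll removes at least $q_iM/2$ imperfect labelers, out of at most $M/2$. Hence
$$\sum_{i\text{ polled}}q_i\le1,\qquad\text{and so}\qquad\mathbb E\sum_iq_i\big(q_i(1-q_i)\big)^j\le1.\tag{6}$$

We have $4q_i(1-q_i)\le1-\gamma^2/4$. By Fact E.3 and the choice of $K$, the conditional probability of a wrong label on instance $i$ is at most
$$\big(4q_i(1-q_i)\big)^{K/2}\le\frac\beta3\,q_i\big(q_i(1-q_i)\big)^j.$$
By (6), the probability of any wrong label is at most $\beta/3$.

Finally, (6) allows at most $\lambda/4$ polls with $q_i\ge4/\lambda$. The probability of any poll with $q_i<4/\lambda$ is at most $s(4/\lambda)^j\le\beta/3$. The three failure probabilities sum to at most $\beta$. ∎

## D Remainder of the Proof of Theorem 6.1

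We show that $Q+\Gamma=\Omega(n/\epsilon)$, even when all labelers are perfect. This is the usual argument that rare positive points are hard for an active learner to find (see Dasgupta, 2005), embedded in our class.

Draw $N=\lfloor n/(32\epsilon)\rfloor$ uniform vectors, and let $D$ be uniform on them. Mark each independently with probability $8\epsilon\le1/2$. Let $f^*$ be the indicator of the span of the marked vectors. This is a parity decision list: test a basis of the orthogonal complement with output 0, and use default 1.

With probability $1-e^{-\Omega(n)}$, at most $n/2$ vectors are marked. Each unmarked vector then lies in their span with probability at most $2^{-n/2}$. Since $N=n^{O(1)}$, with probability $1-o(1)$ the vectors are distinct and their labels equal their marks. Up to an $o(1)$ change in probability, we may therefore analyze the experiment in which the labels are the marks.

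Suppose that the learner asks about at most $N/2$ vectors. Given its view, the remaining marks are still independent, and its hypothesis errs on each with probability at least $8\epsilon$. The expected number of errors is at least $4\epsilon N=\Omega(n)$. By the Chernoff bound, there are more than $\epsilon N$ errors with probability $1-o(1)$. Averaging gives a fixed distribution and target on which the learner fails. ∎

## E Probability Lemmas

Besides the Chernoff and Hoeffding bounds, we use the following standard facts.

**Fact E.1** (Uniform convergence; Anthony and Bartlett, 1999). Let $\mathcal F$ have VC dimension $d$, and consider any distribution on labeled examples. A sample of size $O(\theta^{-2}(d+\log\frac1\beta))$ estimates the error of every member of $\mathcal F$ to within $\theta$, with probability at least $1-\beta$.

**Fact E.2** (Rademacher averages; see Vershynin, 2018). Let $\xi_1,\dots,\xi_N$ be independent uniform signs.

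1. For i.i.d. variables $W_i$ and a bounded class $\mathcal G$,
$$\mathbb E\sup_{g\in\mathcal G}\sum_i\big(\mathbb Eg(W_i)-g(W_i)\big)\le2\,\mathbb E\sup_{g\in\mathcal G}\sum_i\xi_ig(W_i).$$
2. For a $c$-Lipschitz function $\varphi$ and a bounded set $A\subseteq\mathbb R^N$,
$$\mathbb E\sup_{a\in A}\sum_i\xi_i\varphi(a_i)\le c\,\mathbb E\sup_{a\in A}\sum_i\xi_ia_i.$$
3. There is an absolute constant $C_0$ such that, for every Boolean class $\mathcal E$ of VC dimension $d\ge1$ and all points $x_1,\dots,x_N$,
$$\mathbb E\sup_{g\in\mathcal E}\sum_i\xi_ig(x_i)\le C_0\sqrt{dN}.$$

**Fact E.3** (Biased coins). Let $q<1/2$. A walk that starts at 0 and steps down with probability $q$, and up otherwise, never becomes negative with probability $1-q/(1-q)$. Also, $\Pr[\mathrm{Bin}(K,q)\ge K/2]\le(4q(1-q))^{K/2}$.
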